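\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\YCal}{\mathcal{Y}}
\newcommand{\KCal}{\mathcal{K}}
\newcommand{\SCal}{\mathcal{S}}
\newcommand{\JCal}{\mathcal{J}}
\newcommand{\MCal}{\mathcal{M}}
\newcommand{\TCal}{\mathcal{T}}

\title{\bf Iteration Lower Bounds for the Semismooth Newton Method\\ in Kernel-Based Optimal Transport}
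\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Lin} compute kernel-based optimal transport (OT) estimators on $n$ filling points by a regularized semismooth Newton (SSN) method with an extragradient (EG) safeguard. They prove that the residual decays as $O(1/\sqrt{k})$, and quadratically near a regular solution, and they ask whether the structure of the problem permits a better global rate. We bound the possible improvement. Fix $\delta>0$, the dimension $d$ and a Gaussian kernel. Take Sobol or grid filling points, regularization parameters in $[1/n,1]$, and $n$ large. We show that for \emph{every} data set and every accuracy $\exp(-cn^{1/(2d)}\log n)\le\epsilon\le n^{-C\log\log n}$, the smallest point with residual at most $\epsilon$ has norm between $\epsilon^{-1+\delta}$ and $\epsilon^{-1-\delta}$. Consequently, from any start of polynomial size, the safeguard needs $\epsilon^{-2+\delta}$ iterations. The full method, with its damping factor bounded below and its linear systems solved exactly or by conjugate gradients from zero, needs $\epsilon^{-1+\delta}$ iterations, and its quadratic phase cannot begin before iteration $\exp(\Omega(n^{1/(2d)}\log n))$. An anchored splitting method and a proximal version of the Newton step attain the exponents $2$ and $1$. For Sobolev kernels, we obtain lower bounds with these two exponents on worst-case instances.
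\end{abstract}

\section{Introduction}\label{sec:intro}
Kernel-based estimators of optimal transport (OT) replace the inequality in the dual OT problem by an identity with a sum of squares, and impose that identity at $n$ filling points~\citep{Vacher}. The result is a quadratic semidefinite program (SDP) of order $n$. The cost of solving this program is the main obstacle to using the estimator.

\paragraph{Two Convergence Guarantees.} \citet{Lin} write the optimality conditions as a nonsmooth equation $R(w)=0$. They solve it by semismooth Newton (SSN) steps, with damping proportional to $\|R(w_k)\|$, and run the extragradient (EG) method alongside as a safeguard. The safeguard yields $\|R(w_k)\|=O(1/\sqrt{k})$, and the Newton steps yield quadratic convergence near a regular root. The authors remark that their method loses efficiency at high accuracy. They leave open whether the global rate can be improved for this particular problem, and how it depends on the problem parameters.

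\paragraph{The Role of the Constants.} A lower bound has to take the constants into account. On a fixed regular instance, a run that reaches the quadratic phase satisfies every polynomial rate with some constant. Similarly, anchoring the safeguard improves its rate to $O(1/k)$, with a constant proportional to the distance from the start to a root~\citep{Lieder,Yoon}. We ask which rates can hold with constants polynomial in $n$, and how long it takes to reach the quadratic phase.

\paragraph{An Obstruction in the Model.} We study Gaussian kernels of fixed bandwidth, as in the experimental setup that \citet{Lin} take from \citet{Vacher}. The quadratic cost has a constant mixed derivative in $(x,y)$. The potentials do not contribute to this derivative, so the sum of squares must supply it. A Gaussian sum of squares can do so only approximately, and we show that each additional digit of accuracy costs about one additional digit in the size of the multipliers. Meanwhile, the damping bounds the distance that the multipliers can travel in one Newton step. This obstruction does not depend on the data.

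\paragraph{Contributions.} The first three results concern Gaussian kernels, filling points that cover a fixed ball at scale $O(n^{-1/(2d)})$, regularization parameters in $[1/n,1]$, and large $n$. They hold for every data set, every fixed $\delta>0$, and
\[
\exp(-cn^{1/(2d)}\log n)\le\epsilon\le n^{-C\log\log n}.
\]
\begin{enumerate}
\item Every point with residual at most $\epsilon$ has norm at least $\epsilon^{-1+\delta}$ (Theorem~\ref{Thm:size}). The exponent $1$ is optimal (Proposition~\ref{Prop:path}).
\item Under the conditions on initialization, damping and linear solves in Assumption~\ref{Ass:run}, the SSN method needs $\epsilon^{-1+\delta}$ iterations and its safeguard needs $\epsilon^{-2+\delta}$ (Theorem~\ref{Thm:iterations}). Hence a rate $k^{-\beta}$ with a polynomial constant requires $\beta\le1$ for the method and $\beta\le1/2$ for the safeguard. The quadratic phase is delayed by $\exp(\Omega(n^{1/(2d)}\log n))$ iterations (Corollary~\ref{Cor:rates}).
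\item Two related methods, which obey the same lower bounds, attain them up to factors $\epsilon^{-O(\delta)}$ (Theorem~\ref{Thm:attained}). One of them gives a safeguard with the rate $\tilde O(1/\sqrt k)$ and a polynomial constant.
\item For Sobolev kernels, instances with two filling points, chosen as a function of $\epsilon$, force $\Omega(1/\epsilon)$ iterations of the method and $\Omega(1/\epsilon^2)$ of the safeguard (Proposition~\ref{Prop:sobolev}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} recalls the model and the method, and lists our assumptions. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclu} describes what remains open. All proofs are in the appendices.

\section{Further Related Works}\label{sec:related}
The global rate of \citet{Lin} comes from the analysis of EG by \citet{Cai}. \citet{Golowich} prove a matching lower bound over general saddle-point problems, and \citet{Yoon} show that $1/k$ is optimal for first-order methods. Their hard instances are designed for a given horizon, have a solution at a prescribed distance, and do not restrict Newton steps. More recently, \citet{Chen} constructed hard instances for the ergodic residual of ADMM, and \citet{KangA,KangB} studied regions in which first-order conic solvers progress slowly. We know of no earlier iteration lower bound for kernel-based OT. Our main bounds hold for every data set, over a superpolynomially long range of horizons on the same instance.

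Several known ideas enter the argument. SDPs can have very large solutions~\citep{Pataki}. A Gaussian reproducing kernel Hilbert space (RKHS) contains no nonzero constant or polynomial~\citep{Steinwart,Minh}, and accurate kernel interpolation is ill-conditioned~\citep{Schaback}. Closest in spirit is the work of \citet{Ma}, who bound the set of functions that gradient descent can reach in kernel regression. That problem is linear and can be diagonalized. Here the relevant functions are unknown null vectors of a semidefinite slack matrix, and a direct estimate from the decay of the basis functions gives only half of the correct exponent. We obtain the other half from the Hankel structure of the slack matrix. We also use a polynomial sampling inequality of the type proved by \citet{Madych}.

\section{Background: Kernel-Based OT and the SSN Method}\label{sec:prelim}
Let $\XCal,\YCal\subset\br^d$ be bounded open sets and let $\psi(x,y)=\frac12\|x-y\|^2$. Let $k_X,k_Y,k_{XY}$ be positive definite kernels on $\XCal$, $\YCal$ and $\XCal\times\YCal$ that equal $1$ on the diagonal. Their RKHSs are $H_X,H_Y,H_{XY}$, with feature maps $\phi_X,\phi_Y,\phi$. The samples enter only through the mean embeddings $m_X\in H_X$ and $m_Y\in H_Y$ of the two empirical measures. Both have norm at most $1$.

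Given distinct filling points $p_i=(\tilde x_i,\tilde y_i)\in\XCal\times\YCal$, $1\le i\le n$, with $n\ge2$, set
\[
Q_{ij}=k_X(\tilde x_i,\tilde x_j)+k_Y(\tilde y_i,\tilde y_j),\qquad z_i=m_X(\tilde x_i)+m_Y(\tilde y_i)-2\lambda_2\psi(p_i).
\]
Choose $\Phi_i\in\br^n$ with $\Phi_i^\top\Phi_j=k_{XY}(p_i,p_j)$. Write $\Phi(X)=(\Phi_i^\top X\Phi_i)_{i\le n}$ and $\Phi^\star(\gamma)=\sum_i\gamma_i\Phi_i\Phi_i^\top$. The estimator of \citet{Vacher} is obtained from
\begin{equation}\label{prob:main}
\min_{\gamma\in\br^n}\ \Psi(\gamma):=\tfrac{1}{4\lambda_2}\left(\gamma^\top Q\gamma-2\gamma^\top z+\|m_X\|^2+\|m_Y\|^2\right)\quad\text{s.t.}\quad\Phi^\star(\gamma)+\lambda_1I\succeq0.
\end{equation}
The point $\gamma=0$ is strictly feasible. For $w=(\gamma,X)$ with $X$ symmetric, and $\KCal=\br^n\times\SCal^n_+$, define
\[
F(w)=\begin{pmatrix}\frac{1}{2\lambda_2}(Q\gamma-z)-\Phi(X)\\ \Phi^\star(\gamma)+\lambda_1I\end{pmatrix},\qquad R(w)=w-\proj_\KCal(w-F(w)).
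\]
This is the residual map of \citet{Lin}. The affine map $F$ is monotone. If $\lambda_2\le1$, its Lipschitz constant satisfies $1\le L\le n/\lambda_2+\sqrt n$. Since projections are nonexpansive,
\begin{equation}\label{eq:natural}
\|R(w)\|\le\|g\|\quad\text{whenever } w\in\KCal \text{ and } g\in F(w)+N_\KCal(w),
\end{equation}
where $N_\KCal$ is the normal cone. Matrices and operators carry the Frobenius norm, and pairs carry the Euclidean norm. \citet{Lin} add the norms of the two components instead. The two choices differ by a factor of at most $\sqrt2$, and our results hold with either.

The \emph{SSN method} starts from $w_0=\tilde w_0\in\KCal$ and repeats three steps, stopping if it finds a root.
\begin{enumerate}
\item Update the safeguard: $\tilde w_{k+1}=\proj_\KCal\big(\tilde w_k-\eta F(\proj_\KCal(\tilde w_k-\eta F(\tilde w_k)))\big)$, where $0<\eta\le1/L$.
\item With $r_k=R(w_k)$ and any $\JCal_k$ in the Clarke Jacobian $\partial R(w_k)$, solve
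\begin{equation}\label{eq:newton}
(\JCal_k+\mu_kI)[\Delta w_k]=-r_k,\qquad\mu_k=\theta_k\|r_k\|.
\end{equation}
\item Let $w_{k+1}$ be whichever of $w_k+\Delta w_k$ and $\tilde w_{k+1}$ has the smaller residual.
\end{enumerate}

\begin{assumption}\label{Ass:model}
(i) All three kernels equal $\exp(-\|\cdot-\cdot\|^2/(2\sigma^2))$. (ii) Every point of a fixed ball $B(p_0,r)\subset\XCal\times\YCal$ is within distance $h$ of a filling point, where $h\le n^{-1/(4d)}$. (iii) $\lambda_1,\lambda_2\in[1/n,1]$.
\end{assumption}
Nothing is assumed about the samples. Part (iii) includes the experimental choice $\lambda_1=1/n$, $\lambda_2\asymp n^{-1/2}$ of \citet{Lin}. The smallest accuracy that we consider is
\[
\epsilon_\star=h^{r/(1600h)}.
\]
For grids and Sobol sequences we may take $h\asymp n^{-1/(2d)}$~\citep{Niederreiter}, so that $\log(1/\epsilon_\star)\asymp n^{1/(2d)}\log n$. Independent uniform points satisfy (ii) with high probability.

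\begin{assumption}\label{Ass:run}
(i) For a fixed $a>0$, we have $\|w_0\|\le n^a$ and $\theta_k\ge n^{-a}$ for all $k$. (ii) Eq.~\eqref{eq:newton} is solved either with an error of norm at most $\|r_k\|$ in the equation, or by any number of conjugate gradient (CG) steps, started from zero, on its $n\times n$ Schur complement system.
\end{assumption}
The update rule of \citet{Lin}, with the multipliers used in their experiments, keeps $\theta_k$ above a constant, and their implementation applies CG to the Schur complement. We impose (ii) in place of their abstract inexactness test because, when its tolerance exceeds $\theta_k$, that test admits errors that cancel the damping.

From now on, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$, $\sigma$, the domains, the ball, and, where these appear, $a$ and $\delta$.

\section{Lower Bounds and Analysis}\label{sec:main}
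We first determine how large a point with a small residual must be. We then compare this size with the distance that the method can travel.

\subsection{The size of approximate roots}
\begin{theorem}\label{Thm:size}
Let Assumption~\ref{Ass:model} hold and fix $\delta\in(0,\frac12)$. There is a constant $C$ such that, if $n\ge C$, $\epsilon\ge\epsilon_\star$ and $w=(\gamma,X)$ satisfies $\|R(w)\|\le\epsilon$, then
\begin{enumerate}
\item[(i)] $\|\gamma\|\ge\epsilon^{-1/2+\delta}$, provided that $\epsilon\le n^{-C}$;
\item[(ii)] $\|\gamma\|\ge\epsilon^{-1+\delta}$, provided that $\epsilon\le n^{-C\log\log n}$.
\end{enumerate}
\end{theorem}
The proof uses the basis of $H_{XY}$ formed by monomials times a Gaussian. Matching the mixed derivative of $\psi$ to accuracy $\epsilon\approx1/j!$ forces the matrix variable to have a noticeable row of degree at least $j$. By complementarity, $\Phi^\star(\gamma)$ has such a row too. Basis functions of degree $j$ have size about $1/\sqrt{j!}$ on the domain, which gives (i).

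For (ii), we observe that the squared entries on each antidiagonal of $\Phi^\star(\gamma)$ are proportional to binomial coefficients. If $\gamma$ is too small, this matrix has polynomial norm. Its entries with row degree at least $j$ and total degree well below $2j$ are then negligible. The other entries in those rows have size at most about $\|\gamma\|/j!$, which doubles the exponent.

The next proposition shows that (ii) is sharp. For $t\ge1$, write
\[
G(t)=Cn^2\log^{2d+1}(nt).
\]
\begin{proposition}\label{Prop:path}
Under Assumption~\ref{Ass:model}, for each $t\ge1$ there are $\bar w\in\KCal$ and $\bar g\in F(\bar w)+N_\KCal(\bar w)$ with
\[
\|\bar w\|\le G(t)\sqrt t,\qquad\|R(\bar w)\|\le\|\bar g\|\le G(t)/\sqrt t.
\]
\end{proposition}
For $\epsilon\le n^{-C}$, the choice $t=\epsilon^{-2-\delta}$ gives a point with residual at most $\epsilon$ and norm at most $\epsilon^{-1-\delta}$.

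\subsection{Iteration lower bounds}
A damped Newton step moves $\gamma$ by at most $O(\sqrt n/\theta_k)$. The safeguard is slower: comparing it with the points of Proposition~\ref{Prop:path} shows that its norm grows at most like $G(k)\sqrt k$.
\begin{theorem}\label{Thm:iterations}
Let Assumptions~\ref{Ass:model} and~\ref{Ass:run} hold and fix $\delta\in(0,\frac12)$. There is a constant $C$ such that, for $n\ge C$ and $\epsilon_\star\le\epsilon\le n^{-C\log\log n}$,
\[
\|R(w_k)\|\le\epsilon\ \Longrightarrow\ k\ge\epsilon^{-1+\delta},\qquad\qquad\|R(\tilde w_k)\|\le\epsilon\ \Longrightarrow\ k\ge\epsilon^{-2+\delta}.
\]
In the wider range $\epsilon_\star\le\epsilon\le n^{-C}$, these implications hold with $\epsilon^{-1/2+\delta}$ and $\epsilon^{-1+\delta}$, respectively.
\end{theorem}
This limits both convergence guarantees of \citet{Lin}.
\begin{corollary}\label{Cor:rates}
Let Assumptions~\ref{Ass:model} and~\ref{Ass:run} hold, and let $n$ be sufficiently large.
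\begin{enumerate}
\item[(i)] Every root of $R$ has norm at least $\epsilon_\star^{-1/2}$.
\item[(ii)] If $\|R(w_{k+1})\|\le\frac12\|R(w_k)\|$ for all $k\ge k_0$, then $k_0\ge\epsilon_\star^{-1/2}$.
\item[(iii)] If $\beta>1$ and $\|R(w_k)\|\le Mk^{-\beta}$ for all $k\ge1$, then $M\ge\epsilon_\star^{-c}$. The same holds for $\tilde w_k$ when $\beta>1/2$. Here $c$ and the threshold on $n$ also depend on $\beta$.
\end{enumerate}
\end{corollary}
By (i), the distance to a root, which multiplies the usual $O(1/\sqrt k)$ bound for EG, is superpolynomial in $n$. Part (ii) applies whether or not the generalized Jacobians at the root are invertible.
\begin{remark}
Moderately weaker damping does not remove the obstruction. Suppose that $\mu_k=\theta_k\|r_k\|^p$ with $1\le p<2$. Until the residual reaches $\epsilon$, Lemma~\ref{Lem:step} bounds each Newton increment of $\gamma$ by $n^C\epsilon^{1-p}$. The same proof then gives at least $\epsilon^{-(2-p)+\delta}$ iterations in the first range of Theorem~\ref{Thm:iterations}.
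\end{remark}

\subsection{Methods that attain the two exponents}
The \emph{proximal version} of the damped step starts from $w_0=0$ and sets
\begin{equation}\label{eq:prox}
\gamma_{k+1}=\arg\min\left\{\Psi(\gamma)+\tfrac{\mu_k}{2}\|\gamma-\gamma_k\|^2:\ \Phi^\star(\gamma)+\lambda_1I\succeq0\right\},\qquad\mu_k=\|R(w_k)\|,
\end{equation}
with $X_{k+1}$ a multiplier of the constraint. It retains the damping rule and makes no linearization error. It is an idealized method, since each step is itself an SDP.

For the safeguard, consider the nonexpansive Peaceman--Rachford map
\[
T=\big(2(I+F)^{-1}-I\big)\circ\big(2\proj_\KCal-I\big).
\]
A \emph{splitting scheme} starts from $s_0=0$, takes for $s_{k+1}$ any convex combination of the points $s_i$ and $Ts_i$ with $i\le k$, and outputs $\proj_\KCal(s_k)$. This includes the Douglas--Rachford method and Halpern's anchored iteration, with or without restarts.

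\begin{theorem}\label{Thm:attained}
Let Assumption~\ref{Ass:model} hold.
\begin{enumerate}
\item[(i)] The proximal version obeys the lower bounds stated for $w_k$ in Theorem~\ref{Thm:iterations}. It satisfies $\|R(w_k)\|\le G(k)/k$ for all $k\ge1$.
\item[(ii)] The output of every splitting scheme obeys the lower bounds stated for $\tilde w_k$. The anchored scheme $s_{k+1}=\frac{k+1}{k+2}Ts_k$ satisfies $\|R(\proj_\KCal(s_k))\|\le Cn^4G(k)/\sqrt k$ for all $k\ge1$.
\end{enumerate}
\end{theorem}
Thus anchoring, despite its nominal $O(1/k)$ rate, has iteration exponent $2$ in the first range of Theorem~\ref{Thm:iterations}. Used as the safeguard, it gives the SSN method the rate $1/\sqrt k$, up to logarithms, with a constant polynomial in $n$. We have not optimized the powers of $n$.

\subsection{Sobolev kernels}
The statistical guarantees of \citet{Vacher} use Sobolev (Mat\'ern) kernels. For these we prove a worst-case statement. Its hypothesis holds whenever the smoothness order exceeds $d+1$, and hence in the setting of \citet{Lin}.
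\begin{proposition}\label{Prop:sobolev}
Suppose that the three kernels are radial and equal $1-\Theta(t^2)$ at small distance $t$. Fix $\lambda_1,\lambda_2\in(0,1]$ and $\underline\theta>0$. For every small $\epsilon$ there is an instance with two filling points and the following property. If $w_0=0$, $\theta_k\ge\underline\theta$ and Assumption~\ref{Ass:run}(ii) holds, then $\|R(w_k)\|\le\epsilon$ requires $k\ge c/\epsilon$, and $\|R(\tilde w_k)\|\le\epsilon$ requires $k\ge c/\epsilon^2$. The constant $c>0$ does not depend on $\epsilon$.
\end{proposition}

\section{Concluding Remarks}\label{sec:conclu}
With Gaussian kernels and well-spread filling points, reaching residual $\epsilon$ requires multipliers of size about $1/\epsilon$ over a very long range of accuracies. This caps the global rate of the SSN method at $1/k$, and that of its safeguard at $1/\sqrt k$, unless the constant is superpolynomial in $n$. The results are asymptotic and concern high accuracy, so they do not conflict with the timings that \citet{Lin} report for moderate $n$.

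Two questions remain open. We have not shown that the unmodified SSN method attains the rate $1/k$ of its proximal version. We also do not know whether Sobolev kernels admit a lower bound for every data set with well-spread filling points.

\begin{thebibliography}{99}\small
\bibitem[Cai et~al.(2022)]{Cai} Y.~Cai, A.~Oikonomou, and W.~Zheng. Finite-time last-iterate convergence for learning in multi-player games. In \emph{NeurIPS}, 2022.
\bibitem[Chen et~al.(2026)]{Chen} K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang, and X.~Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.
\bibitem[Golowich et~al.(2020)]{Golowich} N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In \emph{COLT}, 2020.
\bibitem[G\"uler(1991)]{Guler} O.~G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 29, 1991.
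\bibitem[Kang and Yang(2026a)]{KangA} S.~Kang and H.~Yang. Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103, 2026.
\bibitem[Kang and Yang(2026b)]{KangB} S.~Kang and H.~Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449, 2026.
\bibitem[Korpelevich(1976)]{Korpelevich} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12, 1976.
\bibitem[Lieder(2021)]{Lieder} F.~Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.}, 15, 2021.
\bibitem[Lin et~al.(2023)]{Lin} T.~Lin, M.~Cuturi, and M.~I. Jordan. A specialized semismooth Newton method for kernel-based optimal transport. arXiv:2310.14087, 2023.
\bibitem[Ma and Belkin(2017)]{Ma} S.~Ma and M.~Belkin. Diving into the shallows: a computational perspective on large-scale shallow learning. In \emph{NeurIPS}, 2017.
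\bibitem[Madych and Nelson(1992)]{Madych} W.~R. Madych and S.~A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. \emph{J. Approx. Theory}, 70, 1992.
\bibitem[Minh(2010)]{Minh} H.~Q. Minh. Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory. \emph{Constr. Approx.}, 32, 2010.
\bibitem[Niederreiter(1992)]{Niederreiter} H.~Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, 1992.
\bibitem[Pataki and Touzov(2024)]{Pataki} G.~Pataki and A.~Touzov. How do exponential size solutions arise in semidefinite programming? \emph{SIAM J. Optim.}, 34, 2024.
\bibitem[Pazy(1971)]{Pazy} A.~Pazy. Asymptotic behavior of contractions in Hilbert space. \emph{Israel J. Math.}, 9, 1971.
\bibitem[Sabach and Shtern(2017)]{Sabach} S.~Sabach and S.~Shtern. A first order method for solving convex bilevel optimization problems. \emph{SIAM J. Optim.}, 27, 2017.
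\bibitem[Schaback(1995)]{Schaback} R.~Schaback. Error estimates and condition numbers for radial basis function interpolation. \emph{Adv. Comput. Math.}, 3, 1995.
\bibitem[Steinwart et~al.(2006)]{Steinwart} I.~Steinwart, D.~Hush, and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem[Vacher et~al.(2021)]{Vacher} A.~Vacher, B.~Muzellec, A.~Rudi, F.~Bach, and F.-X. Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. In \emph{COLT}, 2021.
\bibitem[Yoon and Ryu(2021)]{Yoon} T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In \emph{ICML}, 2021.
\end{thebibliography}

\appendix
\section{Preliminary Estimates}\label{app:prelim}
\paragraph{Perturbed optimality conditions.} This paragraph applies to any kernels as in Section~\ref{sec:prelim}. Given $w=(\gamma,X)$, write $R(w)=(R_1,R_2)$ and set
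\[
\Gamma=\Phi^\star(\gamma),\quad A=X-R_2,\quad u=\frac{m_X-\sum_i\gamma_i\phi_X(\tilde x_i)}{2\lambda_2},\quad v=\frac{m_Y-\sum_i\gamma_i\phi_Y(\tilde y_i)}{2\lambda_2}.
\]
The positive and negative parts of $X-\Gamma-\lambda_1I$ are $A$ and $S:=\Gamma+\lambda_1I-R_2$. Therefore
\begin{equation}\label{eq:comp}
A\succeq0,\qquad S\succeq0,\qquad SA=0,\qquad\text{and so}\qquad\lambda_1A=(R_2-\Gamma)A.
\end{equation}
The isometry $\Phi_i\mapsto\phi(p_i)$ identifies $\br^n$ with a subspace of $H_{XY}$. We regard $A$, $\Gamma$ and $R_2$ as operators that vanish on its orthogonal complement. Put $f_A(p)=\langle\phi(p),A\phi(p)\rangle$ and $\gamma(f)=\sum_i\gamma_if(p_i)$. Then $\langle f,\Gamma g\rangle=\gamma(fg)$ and $\langle\Gamma,A\rangle=\gamma(f_A)$. The definitions of $Q$ and $z$ give
\begin{equation}\label{eq:rho}
\rho_i:=\psi(p_i)-u(\tilde x_i)-v(\tilde y_i)-f_A(p_i)=(R_1)_i+\Phi_i^\top R_2\Phi_i,\qquad\|\rho\|_\infty\le2\|R(w)\|.
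\end{equation}

\paragraph{The Gaussian basis.} Now let Assumption~\ref{Ass:model} hold. We write functions in the variable $\xi=(p-p_0)/\sigma\in\br^{2d}$, which is bounded on the domain. The functions
\[
e_\alpha(\xi)=e^{-\|\xi\|^2/2}\,\xi^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N^{2d},
\]
form an orthonormal basis of $H_{XY}$, and the same formula in $d$ variables gives bases of $H_X$ and $H_Y$~\citep{Steinwart}. Let $\Pi_j$ be the orthogonal projection onto the closed span of $\{e_\alpha:|\alpha|\ge j\}$. We repeatedly use
\begin{equation}\label{eq:poisson}
\sum_{|\alpha|=i}e_\alpha(\xi)^2=e^{-\|\xi\|^2}\frac{\|\xi\|^{2i}}{i!},\qquad e^{-s}\sum_{i\ge J}\frac{s^i}{i!}\le\frac{s^J}{J!}\quad(s\ge0).
\end{equation}

\begin{lemma}\label{Lem:energy}
Suppose that $\|R_2\|\le\lambda_1/2$. For an integer $J\ge1$, put $\tau_J=\|\gamma\|_1C^J/J!$. Then
\begin{align}
\gamma(\psi)&\ge-CJ^{2d+1}-\tau_J,\label{eq:cost}\\
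\tfrac{\lambda_1}{2}\Tr A+\lambda_2(\|u\|^2+\|v\|^2)&\le\gamma^\top\rho+\tfrac n2+CJ^{2d+1}+\tau_J,\label{eq:energy}\\
\|\Gamma\|&\le(1+2\|u\|)J^{d/2}+4n+\tau_J.\label{eq:Gamma}
\end{align}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:comp}, $\Gamma\succeq-2I$, so $\gamma(f^2)\ge-2\|f\|^2$ for all $f\in H_{XY}$. Let $\chi=\sum_{|\alpha|<J}e_\alpha^2$. By Eq.~\eqref{eq:poisson}, $0\le1-\chi\le C^J/J!$ on the domain. Write $\psi=\sum_{l\le d}a_l^2$ with $a_l$ affine. Multiplication by $\xi_i$ sends $e_\alpha$ to $\sqrt{\alpha_i+1}$ times a basis function. Hence $\psi\chi$ is a sum of at most $dJ^{2d}$ squares $(a_le_\alpha)^2$ with $\|a_le_\alpha\|^2\le CJ$. This proves Eq.~\eqref{eq:cost}.

Next, $\gamma^\top\rho=\gamma(\psi)-\gamma(u)-\gamma(v)-\langle\Gamma,A\rangle$. Eq.~\eqref{eq:comp} gives $-\langle\Gamma,A\rangle=\langle\lambda_1I-R_2,A\rangle\ge\frac{\lambda_1}{2}\Tr A$. Moreover,
\[
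\gamma(u)=\langle m_X-2\lambda_2u,u\rangle\le\tfrac{1}{4\lambda_2}-\lambda_2\|u\|^2,
\]
and likewise for $v$. Together with Eq.~\eqref{eq:cost}, this proves Eq.~\eqref{eq:energy}.

Finally, let $\xi'$ denote the first $d$ coordinates of $\xi$, and consider the element of $H_X$ given by
\[
\omega=e^{-\|\xi'\|^2/2}\sum_{i<J}\frac{(\|\xi'\|^2/2)^i}{i!}=\sum_{\alpha\in\mathbb N^d,\ |\alpha|<J}\frac{\sqrt{(2\alpha)!}}{2^{|\alpha|}\alpha!}\,e_{2\alpha}.
\]
Its coefficients are at most $1$, so $\|\omega\|\le J^{d/2}$. Also $0\le1-\omega\le C^J/J!$ on the domain. Thus
\[
\Tr\Gamma=\gamma(1)\le\langle m_X-2\lambda_2u,\omega\rangle+\tau_J\le(1+2\|u\|)J^{d/2}+\tau_J.
\]
The $n\times n$ matrix $\Gamma+2I$ is positive semidefinite, so $\|\Gamma\|\le\Tr(\Gamma+2I)+2\sqrt n$. Eq.~\eqref{eq:Gamma} follows.
\end{proof}

\section{Proof of Theorem~\ref{Thm:size}}
We need three lemmas. The first is a version of the inequality of \citet{Madych}, for which we give a short proof.
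\begin{lemma}\label{Lem:poly}
Let $P$ be a real polynomial in $\xi$ of degree at most $N$, where $1\le N\le r/(200h)$. If $|P|\le b$ at all filling points, then every coefficient of $P$ has absolute value at most $C^Nb$.
\end{lemma}
\begin{proof}
Rescale $B(p_0,r)$ to the unit ball $B_1$. This changes the coefficients by factors of at most $C^N$. Assume $P\ne0$, and put
\[
m=\max_{B_{1/2}}|P|,\qquad P_1=(1-\|\xi\|^2)^{2N}P,\qquad M=\max_{B_1}|P_1|\ge(9/16)^Nm.
\]
Chebyshev's growth bound along lines through the origin gives $|P|\le4^Nm$ on $B_1$. Hence $|P_1|\le(4\cdot0.19^2)^Nm<M$ when $0.9\le\|\xi\|\le1$, and the maximum $M$ is attained in $B_{0.9}$.

The degree of $P_1$ is at most $5N$. Bernstein's inequality on segments of half-length $0.05$ gives $\|\nabla P_1\|\le100NM$ on $B_{0.95}$. Some filling point is within $1/(200N)$ of a maximizer, so $b\ge M/2$. Thus $m\le2(16/9)^Nb$.

Expand $P$ in tensor Chebyshev polynomials on a cube inscribed in $B_{1/2}$. There are at most $(N+1)^{2d}$ terms, their coefficients are at most $4^dm$, and each of these polynomials has monomial coefficients at most $C^N$. The claim follows.
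\end{proof}

The second lemma shows that an accurate fit of the cost forces $A$ to have rows of high degree.
\begin{lemma}\label{Lem:tail}
Let $1\le j\le r/(800h)$ be an integer and let $D=1+\|u\|+\|v\|+\Tr A$. Then
\[
1\le Cj^2\|\Pi_jA\|+C^jj!\left(\|\rho\|_\infty+Dj^{-2j}\right).
\]
\end{lemma}
\begin{proof}
Write $s=\xi_1$ and $t=\xi_{d+1}$, the rescaled first coordinates of $x$ and $y$. For an entire function $f$, let $[f]_i$ be the coefficient of $s^it$ in the Taylor series of $e^{\xi\cdot\xi}f(\xi)$. Define
\[
\ell(f)=j!\big((2j+1)[f]_{2j+1}-2[f]_{2j-1}\big).
\]
On the $s$-axis, $e^{s^2}\partial_s\partial_tf=(\partial_s-2s)\sum_i[f]_is^i$. So $\ell(f)/j!$ is the coefficient of $s^{2j}$ in the restriction of $e^{s^2}\partial_s\partial_tf$ to that axis. It follows that $\ell(u)=\ell(v)=0$. Since $\partial_s\partial_t\psi=-\sigma^2$, we also have $\ell(\psi)=-\sigma^2$. With $E=\psi-u-v-f_A$, this gives
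\begin{equation}\label{eq:functional}
\sigma^2\le|\ell(f_A)|+|\ell(E)|.
\end{equation}

To bound the first term, write $A_{\alpha\beta}=\langle e_\alpha,Ae_\beta\rangle$, and let $(b,b')$ denote the multi-index of $s^bt^{b'}$. Then
\[
[f_A]_i=2\sum_{b+b'=i}\frac{A_{(b,0),(b',1)}}{\sqrt{b!\,b'!}}.
\]
For $i=2j\pm1$, the degrees $b$ and $b'+1$ add up to at least $2j$. One of them is at least $j$, so by symmetry each entry in the sum has absolute value at most $\|\Pi_jA\|$. Also $b!\,b'!\ge j!\,(j\pm1)!$. Therefore $|\ell(f_A)|\le Cj^2\|\Pi_jA\|$.

For the second term, the basis expansion and the Cauchy--Schwarz inequality show that each $f$ in one of the three RKHSs is entire, with $|f(\zeta)|\le\|f\|e^{\|\zeta\|^2}$ for complex $\zeta$. Diagonalizing $A$, we find that $g=e^{\zeta\cdot\zeta}E$ satisfies $|g(\zeta)|\le CDe^{3\|\zeta\|^2}$. By Cauchy's estimate on complex lines, at radius $\sqrt i$, the homogeneous part of $g$ of degree $i\ge1$ is at most $DC^ii^{-i/2}$ on the domain.

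Let $P$ be the Taylor polynomial of $g$ of degree $4j$. For $i=4j+l$ we have $i^{i/2}\ge j^{2j}l^{l/2}$, so $|g-P|\le DC^jj^{-2j}$ on the domain. Hence $|P|\le C\|\rho\|_\infty+DC^jj^{-2j}$ at the filling points. As $2j+2\le4j$, both $[E]_{2j\pm1}$ are coefficients of $P$. Lemma~\ref{Lem:poly} now yields
\[
|\ell(E)|\le C^jj!\left(\|\rho\|_\infty+Dj^{-2j}\right).
\]
Substituting the two bounds into Eq.~\eqref{eq:functional} proves the lemma.
\end{proof}

The third lemma bounds the rows of $\Gamma$ of high degree.
\begin{lemma}\label{Lem:hankel}
For all $\gamma\in\br^n$ and all integers $1\le q\le j$,
\begin{align}
\|\Pi_j\Gamma\|&\le\|\gamma\|_1\,C^j/\sqrt{j!},\label{eq:crude}\\
\|\Pi_j\Gamma\|&\le e^{-(j-q)^2/(2q)}\|\Gamma\|+\|\gamma\|_1\,C^q/q!.\label{eq:hankel}
\end{align}
\end{lemma}
\begin{proof}
We have $\Gamma=\sum_i\gamma_i\,\phi(p_i)\otimes\phi(p_i)$, with $\|\phi(p_i)\|=1$ and $\|\Pi_j\phi(p_i)\|^2\le C^j/j!$ by Eq.~\eqref{eq:poisson}. This proves Eq.~\eqref{eq:crude}.

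For Eq.~\eqref{eq:hankel}, split the entries $\Gamma_{\alpha\beta}=\gamma(e_\alpha e_\beta)$ according to their total degree $N=|\alpha|+|\beta|$. On the domain,
\[
\sum_{|\alpha|+|\beta|\ge2q}e_\alpha^2e_\beta^2=e^{-2\|\xi\|^2}\sum_{N\ge2q}\frac{(2\|\xi\|^2)^N}{N!}\le\frac{C^{2q}}{(2q)!}\le\Big(\frac{C^q}{q!}\Big)^2.
\]
So the entries with $N\ge2q$ have Frobenius norm at most $\|\gamma\|_1C^q/q!$.

Now fix a multi-index $\kappa$ with $1\le N=|\kappa|<2q$. For $\alpha+\beta=\kappa$,
\[
\Gamma_{\alpha\beta}^2=\binom{\kappa}{\alpha}\frac{\gamma(e^{-\|\xi\|^2}\xi^\kappa)^2}{\kappa!},
\]
and the last factor depends only on $\kappa$. Vandermonde's identity gives $\sum_{|\alpha|=i}\binom\kappa\alpha=\binom Ni$. Consequently,
\[
\sum_{\alpha+\beta=\kappa,\ |\alpha|\ge j}\Gamma_{\alpha\beta}^2=\bigg(2^{-N}\sum_{i\ge j}\binom Ni\bigg)\sum_{\alpha+\beta=\kappa}\Gamma_{\alpha\beta}^2.
\]
By Hoeffding's inequality, the factor in parentheses is at most $e^{-2(j-N/2)^2/N}\le e^{-(j-q)^2/q}$. Summing over $\kappa$ and taking square roots gives the first term of Eq.~\eqref{eq:hankel}.
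\end{proof}

We now prove the theorem. We may assume that $\|\gamma\|\le\epsilon^{-1+\delta}$, since otherwise both claims hold. Choose the constant in the theorem so large that $\epsilon\le n^{-C}$ implies $n^4\le\epsilon^{-\delta/8}$. Then
\[
\|\gamma\|_1\le\epsilon^{-1+7\delta/8},\qquad\|R_2\|\le\lambda_1/2.
\]
Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, uniformly over the instances. Since $\epsilon\le1/n$, it is as small as we wish when $n$ is large.

Let $j$ be the largest integer with $j^j\le\epsilon^{-(1-\delta/4)}$. By Stirling's formula,
\begin{equation}\label{eq:j}
j!=\epsilon^{-(1-\delta/4)+o(1)},\qquad j^j=\epsilon^{-(1-\delta/4)+o(1)},\qquad C^j=\epsilon^{o(1)}.
\end{equation}
From $\epsilon\ge\epsilon_\star$ we get $j\log j\le\frac{r}{1600h}\log\frac1h$. For small $h$, and hence for large $n$, this implies $j\le r/(800h)$.

Apply Lemma~\ref{Lem:energy} with $J=j$. Here $\tau_j\le\epsilon^{5\delta/8+o(1)}\le1$ and $|\gamma^\top\rho|\le2\epsilon\|\gamma\|_1\le1$. As $\lambda_1,\lambda_2\ge1/n$, we obtain
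\begin{equation}\label{eq:apriori}
D\le Cn^2j^{2d+1},\qquad\|\Gamma\|\le Cn^2j^{3d+1}.
\end{equation}
By Eqs.~\eqref{eq:rho}, \eqref{eq:j} and~\eqref{eq:apriori}, the last term in Lemma~\ref{Lem:tail} is at most $1/2$. Hence $\|\Pi_jA\|\ge cj^{-2}$. On the other hand, Eq.~\eqref{eq:comp} gives $\lambda_1\|\Pi_jA\|\le(\epsilon+\|\Pi_j\Gamma\|)\Tr A$. Combining these inequalities and absorbing the much smaller term $\epsilon$, we find
\begin{equation}\label{eq:row}
\|\Pi_j\Gamma\|\ge c\,n^{-3}j^{-2d-3}\ge\epsilon^{\delta/8+o(1)}.
\end{equation}

Eqs.~\eqref{eq:crude} and~\eqref{eq:row} give
\[
\|\gamma\|\ge n^{-1/2}\|\gamma\|_1\ge n^{-4}C^{-j}\sqrt{j!}\ge\epsilon^{-1/2+\delta/4+o(1)},
\]
which proves (i).

For (ii), take $q=\lceil(1-\delta/4)j\rceil$. Then $q!=\epsilon^{-(1-\delta/4)^2+o(1)}$, so $\|\gamma\|_1C^q/q!\le\epsilon^{3\delta/8+o(1)}$. This is less than half of the lower bound in Eq.~\eqref{eq:row}. Also $j-q\ge\delta j/5$ for large $j$. Eqs.~\eqref{eq:hankel}, \eqref{eq:apriori} and~\eqref{eq:row} therefore imply
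\[
e^{\delta^2j/50}\le Cn^5j^{5d+4}.
\]
It follows that $j\le C\log n$, and so $\log(1/\epsilon)\le2j\log j\le C'\log n\log\log n$ for a constant $C'$. This contradicts the hypothesis of (ii) once its constant exceeds $C'$. Thus the assumption $\|\gamma\|\le\epsilon^{-1+\delta}$ cannot hold in that range. \qed

\section{Proof of Proposition~\ref{Prop:path}}
Minimize $\Psi(\gamma)+\|\gamma\|^2/(2t)$ under the constraint of Eq.~\eqref{prob:main}. The objective is strongly convex and Slater's condition holds, so there is a minimizer $\bar\gamma$ with a multiplier $\bar X\succeq0$. For $\bar w=(\bar\gamma,\bar X)$, the optimality conditions say that
\[
\bar g:=(-\bar\gamma/t,0)=R(\bar w)\in F(\bar w)+N_\KCal(\bar w).
\]
In the notation of Appendix~\ref{app:prelim}, $A=\bar X$ and $\rho=-\bar\gamma/t$. Take $J=\lceil C\log(nt)\rceil$, with $C$ so large that $\tau_J\le\|\bar\gamma\|/\sqrt t\le\frac12+\|\bar\gamma\|^2/(2t)$. Eq.~\eqref{eq:energy} becomes
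\[
\lambda_1\Tr\bar X+\|\bar\gamma\|^2/t\le C\big(n+\log^{2d+1}(nt)\big).
\]
Both bounds follow, since $\|\bar X\|\le\Tr\bar X$ and $\lambda_1\ge1/n$. \qed

\section{Proofs of Theorem~\ref{Thm:iterations} and Corollary~\ref{Cor:rates}}\label{app:iterations}
The next two lemmas do not require Gaussian kernels.
\begin{lemma}\label{Lem:step}
Under Assumption~\ref{Ass:run}(ii), the vector part of $\Delta w_k$ satisfies $\|\Delta\gamma_k\|\le2\sqrt{n+2}\,\|r_k\|/\mu_k$.
\end{lemma}
\begin{proof}
We drop the index $k$. The projection onto $\SCal_+^n$ is the $1$-Lipschitz gradient of a convex function. Thus each $\JCal\in\partial R(w)$ has the form
\[
\JCal[\Delta w]=\Big(\tfrac{1}{2\lambda_2}Q\Delta\gamma-\Phi(\Delta X),\ \Delta X-\MCal[\Delta X-\Phi^\star(\Delta\gamma)]\Big),
\]
where $\MCal$ is self-adjoint and $0\preceq\MCal\preceq I$. Put $\TCal=((1+\mu)I-\MCal)^{-1}\MCal$, so that $0\preceq\TCal\preceq\mu^{-1}I$. As in \citet{Lin}, eliminating $\Delta X$ from $(\JCal+\mu I)[\Delta w]=-b$, with $b=(b_1,b_2)$, gives the Schur complement system
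\[
\Big(\tfrac{1}{2\lambda_2}Q+\mu I+\Phi\TCal\Phi^\star\Big)\Delta\gamma=-b_1-\tfrac{1}{1+\mu}\Phi\big(b_2+\TCal[b_2]\big).
\]
Take the inner product with $\Delta\gamma$, and put $N^2=\mu\|\Delta\gamma\|^2+\|\TCal^{1/2}\Phi^\star(\Delta\gamma)\|^2$. Since $Q\succeq0$ and $\|\Phi(b_2)\|\le\sqrt n\|b_2\|$,
\[
N^2\le\sqrt{n+1}\,\|b\|\|\Delta\gamma\|+\mu^{-1/2}\|b\|\,\|\TCal^{1/2}\Phi^\star(\Delta\gamma)\|\le\sqrt{(n+2)/\mu}\,\|b\|N.
\]
Hence $\|\Delta\gamma\|\le\sqrt{n+2}\,\|b\|/\mu$.

A direction with error at most $\|r_k\|$ is an exact solution for some $b$ with $\|b\|\le2\|r_k\|$. A CG iterate started from zero is orthogonal to its own linear residual, so the inner product identity used above holds for it with $b=r_k$.
\end{proof}

The next lemma compares an orbit with an approximate solution, a classical device for nonexpansive maps~\citep{Pazy}.
\begin{lemma}\label{Lem:drift}
If $\lambda_2\le1$, $\bar w\in\KCal$ and $\bar g\in F(\bar w)+N_\KCal(\bar w)$, then $\|\tilde w_k\|\le\|w_0\|+2\|\bar w\|+2k\|\bar g\|$.
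\end{lemma}
\begin{proof}
The point $\bar w$ solves the monotone variational inequality for $F-\bar g$ on $\KCal$. An EG step for that operator with $\eta\le1/L$ does not increase the distance to $\bar w$~\citep{Korpelevich}. From the same point, the EG steps for $F$ and $F-\bar g$ differ by at most $\eta(1+\eta L)\|\bar g\|\le2\|\bar g\|$. Hence $\|\tilde w_{k+1}-\bar w\|\le\|\tilde w_k-\bar w\|+2\|\bar g\|$, and the claim follows by summation.
\end{proof}

\paragraph{Proof of Theorem~\ref{Thm:iterations}.} Let $\delta'=\delta/8$. Lemma~\ref{Lem:drift} and Proposition~\ref{Prop:path} with $t=k$ give, for $k\ge1$,
\begin{equation}\label{eq:growthEG}
\|\tilde w_k\|\le n^a+4G(k)\sqrt k\le n^Ck^{1/2+\delta'}.
\end{equation}
The iterate $w_k=(\gamma_k,X_k)$ is reached from some $\tilde w_i$, $i\le k$, by at most $k$ Newton steps. By Lemma~\ref{Lem:step},
\begin{equation}\label{eq:growthSSN}
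\|\gamma_k\|\le n^Ck^{1/2+\delta'}+2k\sqrt{n+2}\,n^a\le n^Ck.
\end{equation}
Choose the constant in the theorem so that the factors $n^a$ and $n^C$ above are at most $\epsilon^{-\delta'}$, and apply Theorem~\ref{Thm:size} with $\delta'$. Set $b=1$ in the first range of $\epsilon$ and $b=1/2$ in the second. A point with residual at most $\epsilon$ has a vector part of norm at least $\epsilon^{-b+\delta'}$. This excludes $k=0$. For $k\ge1$ it gives, respectively,
\[
k\ge\epsilon^{-b+2\delta'}\ge\epsilon^{-b+\delta}\qquad\text{and}\qquad k\ge\epsilon^{-(b-2\delta')/(1/2+\delta')}\ge\epsilon^{-2b+\delta}.
\]
These are the four claimed bounds. \qed

\paragraph{Proof of Corollary~\ref{Cor:rates}.} Since $h\le n^{-1/(4d)}$, the value $\epsilon=\epsilon_\star$ lies in the first range of Theorem~\ref{Thm:iterations} for large $n$. Part (i) follows from Theorem~\ref{Thm:size}(ii).

For (ii), the acceptance rule and Eqs.~\eqref{eq:natural} and~\eqref{eq:growthEG} give $\|R(w_{k_0})\|\le\sqrt2\|F(\tilde w_{k_0})\|\le n^C(k_0+1)$. The residual therefore reaches $\epsilon_\star$ within $k_0+C\log(n(k_0+1)/\epsilon_\star)$ iterations. By Theorem~\ref{Thm:iterations}, this number is at least $\epsilon_\star^{-3/4}$, which forces $k_0\ge\epsilon_\star^{-1/2}$ for large $n$.

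For (iii), the residual reaches $\epsilon_\star$ within $\lceil(M/\epsilon_\star)^{1/\beta}\rceil$ iterations. Apply Theorem~\ref{Thm:iterations} with $\delta<1-1/\beta$ for $w_k$, and with $\delta<2-1/\beta$ for $\tilde w_k$. \qed

\section{Proof of Theorem~\ref{Thm:attained}}
\paragraph{Part (i).} We use the standard monotonicity and descent properties of proximal steps~\citep{Guler}. The matrix part of $R(w_k)$ vanishes for all $k\ge0$. Its vector part $g_k$ is a subgradient at $\gamma_k$ of $\Psi$ plus the indicator function of the feasible set. The optimality conditions of Eq.~\eqref{eq:prox} give $g_{k+1}=\|g_k\|(\gamma_k-\gamma_{k+1})$.

Monotonicity of the subdifferential gives $\langle g_k-g_{k+1},g_{k+1}\rangle\ge0$. Hence $\|g_{k+1}\|\le\|g_k\|$ and $\|\gamma_{k+1}-\gamma_k\|\le1$. Thus $\|\gamma_k\|\le k$, and the lower bounds follow as they did from Eq.~\eqref{eq:growthSSN}.

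The subgradient inequality gives
\[
\Psi(\gamma_i)-\Psi(\gamma_{i+1})\ge\|g_{i+1}\|^2/\|g_i\|\ge2\|g_{i+1}\|-\|g_i\|.
\]
Summing over $i<k$ yields $k\|g_k\|\le\|g_0\|+\Psi(0)-\Psi(\gamma_k)$. Here $\|g_0\|\le Cn^{3/2}$ and $\Psi(0)\le n/2$. Finally, $\Psi(\gamma)=\lambda_2(\|u\|^2+\|v\|^2)+\gamma(\psi)$. Eq.~\eqref{eq:cost} with $J=\lceil C\log(nk)\rceil$ therefore gives $\Psi(\gamma_k)\ge-C\log^{2d+1}(nk)$. So $k\|g_k\|\le G(k)$.

\paragraph{Part (ii).} For any $s$, put $w=\proj_\KCal(s)$, $\nu=s-w\in N_\KCal(w)$ and $w'=(I+F)^{-1}(w-\nu)$. Then $Ts-s=2(w'-w)$ and $F(w)+\nu=(I+F)(w)-(I+F)(w')$. As $F$ is monotone and $L$-Lipschitz,
\begin{equation}\label{eq:PR}
\tfrac12\|Ts-s\|\le\|F(w)+\nu\|\le\tfrac{1+L}{2}\|Ts-s\|.
\end{equation}
Take $\bar w$ and $\bar g$ from Proposition~\ref{Prop:path} with $t=k$, and set $\bar s=\bar w+\bar g-F(\bar w)$. Then $\proj_\KCal(\bar s)=\bar w$, so Eq.~\eqref{eq:PR} gives $\|T\bar s-\bar s\|\le2\|\bar g\|$. Since $T$ is nonexpansive, induction gives $\|s_i-\bar s\|\le\|\bar s\|+2i\|\bar g\|$ for every splitting scheme. With $L\le2n^2$ and $\|F(0)\|\le Cn^{3/2}$, we obtain
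\begin{equation}\label{eq:growthPR}
\|\proj_\KCal(s_k)\|\le\|s_k\|\le Cn^2G(k)\sqrt k.
\end{equation}
The lower bounds follow as they did from Eq.~\eqref{eq:growthEG}.

For the anchored scheme we estimate successive differences, as in \citet{Sabach}. For $k\ge1$,
\[
(k+2)(s_{k+1}-s_k)=(k+1)(Ts_k-Ts_{k-1})+s_k/k.
\]
Nonexpansiveness and Eq.~\eqref{eq:growthPR} give
\[
(k+2)\|s_{k+1}-s_k\|\le2\|s_1\|+\sum_{i=1}^k\frac{\|s_i\|}{i}\le Cn^2G(k)\sqrt k.
\]
Since $Ts_k-s_k=s_{k+1}-s_k+s_{k+1}/(k+1)$, we get $\|Ts_k-s_k\|\le Cn^2G(k)/\sqrt k$. Eqs.~\eqref{eq:natural} and~\eqref{eq:PR} complete the proof. \qed

\section{Proof of Proposition~\ref{Prop:sobolev}}
In this proof, constants may also depend on the kernels, $\lambda_1$, $\lambda_2$ and $\underline\theta$. Fix $x_0\in\XCal$ and $y_0\in\YCal$ with $b=\|x_0-y_0\|^2>0$, and take them as the only samples. For small $t>0$, use the filling points $(x_0\pm t(x_0-y_0),y_0)$.

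Then $Q_{11}=Q_{22}=2$ and $Q_{12}=2-\kappa$ with $\kappa=O(t^2)$. In a suitable orthonormal basis, $\Phi_{1,2}=(\cos\varphi,\pm\sin\varphi)$ with $\varphi\asymp t$. Put $\gamma_\pm=\gamma_1\pm\gamma_2$. The entries of $\Gamma$ are
\[
\Gamma_{11}=\gamma_+\cos^2\varphi,\qquad\Gamma_{22}=\gamma_+\sin^2\varphi,\qquad\Gamma_{12}=\gamma_-\sin\varphi\cos\varphi.
\]
Since $m_X(\tilde x_1)=m_X(\tilde x_2)$, Eq.~\eqref{eq:rho} reads
\begin{align}
\rho_1-\rho_2&=2bt+\tfrac{\kappa}{2\lambda_2}\gamma_--2A_{12}\sin2\varphi,\label{eq:diff}\\
\rho_1+\rho_2&=\tfrac{1}{2\lambda_2}\big((4-\kappa)\gamma_+-z_1-z_2\big)-2A_{11}\cos^2\varphi-2A_{22}\sin^2\varphi.\label{eq:sum}
\end{align}

Suppose that $\|R(w)\|\le\tau t$ and $\|\gamma\|\le\tau/t$ for a small constant $\tau$. Eq.~\eqref{eq:diff} gives $|A_{12}|\ge c$, with $c$ independent of $\tau$. The matrix $S$ in Eq.~\eqref{eq:comp} has $|S_{12}|\le C\tau$ and $S_{22}\ge\lambda_1/2$. It is singular, because $SA=0$ and $A\ne0$. So $0\le S_{11}=S_{12}^2/S_{22}\le C$, and hence $|\gamma_+|\le C$. Eq.~\eqref{eq:sum} now gives $A_{11}\le C$. But $S_{12}A_{11}+S_{22}A_{12}=0$, so $|A_{12}|\le C\tau$. This is a contradiction for small $\tau$. Fix such a $\tau$ and choose $t=\epsilon/\tau$. We have shown that
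\begin{equation}\label{eq:two}
\|R(w)\|\le\epsilon\quad\Longrightarrow\quad\|\gamma\|>\tau^2/\epsilon.
\end{equation}

Next define $\bar w$ by
\[
\gamma_-=0,\qquad\gamma_+=\max\Big\{\frac{z_1+z_2}{4-\kappa},\ -\frac{\lambda_1}{\cos^2\varphi}\Big\},\qquad\bar X=\operatorname{diag}(\bar X_{11},0),
\]
where $\bar X_{11}\ge0$ makes the right side of Eq.~\eqref{eq:sum} vanish for $A=\bar X$. For $\varphi\le\pi/4$, the matrix $\Gamma+\lambda_1I$ is positive semidefinite and complementary to $\bar X$. Thus $\|\bar w\|\le C$ and $\bar g=((bt,-bt),0)\in F(\bar w)+N_\KCal(\bar w)$.

Lemma~\ref{Lem:drift} gives $\|\tilde w_k\|\le C(1+k\epsilon)$. By Lemma~\ref{Lem:step}, the vector part of $w_k$ then has norm at most $C(1+k)$. Comparing these bounds with Eq.~\eqref{eq:two} proves both claims for small $\epsilon$. \qed

\end{document}
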